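\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asection}[1]{\begin{center}{\it #1}\end{center}}
\def\Ht{\widehat\theta}
\def\mS{\mathbb S}
\def\mX{\mathbb X}
\def\mL{\mathcal L}
\def\one{\mathbf 1}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Asymptotic Normality for the\\[3pt] Fixed Mini-Batch Gradient Descent Estimator}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
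Fixed mini-batch gradient descent (FMGD) cycles through one partition of the sample. For linear regression with a constant learning rate, Qi, Wang and Wang (2023) showed that its numerical limit is asymptotically normal, and they found the leading term of its variance inflation. We give a short proof of this theorem. Replacing each mini-batch Gram matrix by its expectation turns the estimation error into a weighted sum of independent vectors, whose covariance is a geometric series. One application of the Cauchy--Schwarz inequality shows that the replacement is harmless. No block matrix is inverted or expanded, and no exponential concentration inequality is needed. The proof gives the covariance in closed form and shows that no bias term is required. It uses only four moments of the predictors, and it allows any number of mini-batches as long as their size diverges.

\medskip\noindent
{\bf KEYWORDS:} Asymptotic Normality; Fixed Mini-Batch; Gradient Descent; Variance Inflation
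\end{abstract}

\csection{INTRODUCTION}

Large datasets are usually fitted by gradient steps on small subsets of the data. A convenient scheme is to cut the $N$ observations once into $M$ mini-batches of size $n$, and to visit these in the same order in every epoch. This is the fixed mini-batch gradient descent (FMGD) algorithm. For least squares with a small constant learning rate $\alpha$, it has long been known that the iterates approach a cycle $\Ht^{(1)},\dots,\Ht^{(M)}$ (Kohonen, 1974; Luo, 1991). The statistical question is how well a point of this cycle estimates the regression coefficient $\theta\in\mathbb R^p$.

The main statistical result of Qi et al.\ (2023), their Theorem 2, answers this question. Let $\Sigma$ be the second moment matrix of the predictors, $\lambda_1$ its largest eigenvalue, and $\sigma^2$ the noise variance. The theorem states that, for $0<\alpha<2/\lambda_1$,
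\begin{equation}\label{target}
\begin{gathered}
\sqrt N\{v_m(\alpha)\}^{-1/2}\{\Ht^{(m)}-\widehat\mu_m(\alpha)\}\to_d N(0,\sigma^2I),\quad\mbox{where}\\
\widehat\mu_m(\alpha)=\theta+O_p(\alpha^2n^{-3/2}),\qquad
v_m(\alpha)=\Sigma^{-1}+\frac{\alpha^2(M^2-1)}{12}\Sigma+o(\alpha^2).
\end{gathered}
\end{equation}

The existing approach stacks the cycle into one vector and expresses it through the inverse of a random $Mp\times Mp$ block matrix. Gao et al.\ (2021) treat the momentum version in the same way, for fixed $M$ and $\alpha\to0$. The block matrix is singular at $\alpha=0$, so they separate its null space by an orthogonal transformation and then expand in $\alpha$. (Our account of these two arguments rests on the main texts of the papers. We have not consulted their technical appendices.)

We reverse the order of the two operations. We first remove the randomness from the Gram matrices, keeping $\alpha$ as it is. All remaining matrices are then functions of $\Sigma$, and the cycle can be written down at once. The expansion in $\alpha$ comes last and concerns one scalar function.

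Replacing a random coefficient by its mean is a standard device in linear stochastic approximation (Aguech et al., 2000; Durmus et al., 2022). Related large-sample limits of mini-batch Gram matrices appear in Lok et al.\ (2024), who study the mean iterate under reshuffling. Li and Wu (2026) use a Lindeberg argument conditional on the design for streaming data. The additional difficulty for FMGD is that the data are reused, so that every point of the cycle depends on every mini-batch. Our observation is that the replacement error can be bounded by going around the cycle just once. On that trip each Gram matrix is met only once, and this is all the independence that is needed.

The outcome is a self-contained proof of \eqref{target} whose only probabilistic limit theorem is that of Lindeberg and Feller. The same argument covers fixed and diverging $M$, and fixed and vanishing $\alpha$. Section 2 introduces the model and the algorithm. Section 3 presents the results and explains how they contain \eqref{target}. Section 4 concludes, and the proofs are collected in the Appendix.

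\csection{FIXED MINI-BATCH GRADIENT DESCENT}

\csubsection{The Regression Model}

Let $Y_i=X_i^\top\theta+\varepsilon_i$ for $1\le i\le N$, where the pairs $(X_i,\varepsilon_i)$ are independent draws from a fixed distribution on $\mathbb R^p\times\mathbb R$. Write $\mX=(X_1,\dots,X_N)^\top$ for the design and $\|\cdot\|$ for the Euclidean and operator norms. The indices are partitioned into sets $\mS_1,\dots,\mS_M$ of size $n=N/M$. The partition is chosen independently of the data, so we treat it as nonrandom. We impose two conditions.
\begin{itemize}
\item[(C1)] $E(\varepsilon_i\mid X_i)=0$, $E(\varepsilon_i^2\mid X_i)=\sigma^2\in(0,\infty)$ and $E\|X_i\|^4<\infty$. The matrix $\Sigma=E(X_iX_i^\top)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$.
\item[(C2)] $n\to\infty$ as $N\to\infty$, and $0<\alpha\le\bar\alpha$ for a constant $\bar\alpha<2/\lambda_1$. Apart from this, $M$ and $\alpha$ may depend on $N$ in any way.
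\end{itemize}
These conditions include the setting of Qi et al.\ (2023), where the predictors are sub-Gaussian. As their formula for the ordinary least squares (OLS) covariance presupposes, we read their noise moments as conditional on the predictor and their $\Sigma_{xx}$ as $\Sigma$.

\csubsection{The Algorithm}

Define $H_m=n^{-1}\sum_{i\in\mS_m}X_iX_i^\top$ and $\xi_m=n^{-1}\sum_{i\in\mS_m}X_i\varepsilon_i$. A gradient step on the loss $(2n)^{-1}\sum_{i\in\mS_m}(Y_i-X_i^\top x)^2$ is the map
\[
F_m(x)=\theta+(I-\alpha H_m)(x-\theta)+\alpha\xi_m .
\]
From an arbitrary initial value $\Ht^{(0,M)}$, epoch $t$ of FMGD sets $\Ht^{(t,0)}=\Ht^{(t-1,M)}$ and computes $\Ht^{(t,m)}=F_m(\Ht^{(t,m-1)})$ for $1\le m\le M$.

To measure how much a step contracts, put
\[
\Delta=I-\alpha\Sigma,\qquad \gamma=\tfrac12\min\{\lambda_p,\ 2/\bar\alpha-\lambda_1\},\qquad \rho=1-\alpha\gamma,\qquad \delta_m=\|H_m-\Sigma\| .
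\]
Then $\|\Delta\|=\max\{1-\alpha\lambda_p,\alpha\lambda_1-1\}\le1-2\alpha\gamma$. Hence $0<\rho<1$ and
\begin{equation}\label{lip}
\|I-\alpha H_m\|\le a_m:=1-2\alpha\gamma+\alpha\delta_m .
\end{equation}
The $\delta_m$ are independent and identically distributed. Let $\eta=(E\delta_1^2)^{1/2}$. Bounding the operator norm by the Frobenius norm gives $\eta^2\le E\|X_1\|^4/n\to0$.

\csection{THEORETICAL PROPERTIES}

\csubsection{The Stable Solution}

A stable solution is a cycle that the algorithm leaves unchanged. With mini-batch indices read modulo $M$, it satisfies $\Ht^{(m)}=F_m(\Ht^{(m-1)})$ for all $m$. In terms of $e_m=\Ht^{(m)}-\theta$, this says
\begin{equation}\label{cycle}
e_m=(I-\alpha H_m)e_{m-1}+\alpha\xi_m,\qquad e_0=e_M .
\end{equation}
We first check that such a cycle exists and that the algorithm finds it.

\begin{prop}\label{p1}
{\sc (Numerical Convergence)} Assume (C1) and (C2). The event $G=\{M^{-1}\sum_m\delta_m\le\gamma\}$ has probability at least $1-\eta^2/\gamma^2\to1$. On $G$ there is exactly one stable solution, and for all $t\ge1$ and $1\le m\le M$,
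\[
\|\Ht^{(t,m)}-\Ht^{(m)}\|\le\rho^{M(t-1)}\|\Ht^{(1,m)}-\Ht^{(m)}\| .
\]
\end{prop}

\noindent
See Appendix A.1 for the proof. The event $G$ involves only the average of the $\delta_m$, so individual steps need not contract. This is why no condition linking $M$ to $n$ arises. We call $\Ht^{(m)}$ the FMGD estimator. Its definition outside $G$ does not affect any limit below.

\csubsection{Linear Approximation and Asymptotic Distribution}

We next replace every $H_m$ in \eqref{cycle} by $\Sigma$. Define
\begin{equation}\label{u}
u_m=\alpha(I-\Delta^M)^{-1}\sum_{k=0}^{M-1}\Delta^k\xi_{m-k}.
\end{equation}
The difference $u_m-\Delta u_{m-1}$ telescopes, and $\xi_{m-M}=\xi_m$. Thus $u_m=\Delta u_{m-1}+\alpha\xi_m$ and $u_0=u_M$, as desired. The $M$ vectors $\xi_k$ are independent, with mean zero and covariance $\sigma^2\Sigma/n$. Since $I-\Delta^2=\alpha\Sigma(I+\Delta)$, summing a geometric series gives
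\begin{equation}\label{cov}
N\cov(u_m)=\sigma^2M\alpha^2\Sigma(I-\Delta^M)^{-2}\sum_{k=0}^{M-1}\Delta^{2k}=\sigma^2v(\alpha),
\end{equation}
where
\begin{equation}\label{v}
v(\alpha)=M\alpha\,(I+\Delta)^{-1}(I+\Delta^M)(I-\Delta^M)^{-1}.
\end{equation}
In particular, $U=(E\|u_m\|^2)^{1/2}=\sigma\{\tr v(\alpha)/N\}^{1/2}$ does not depend on $m$. The central step is that the replacement error is small compared with $U$.

\begin{prop}\label{p2}
{\sc (Linear Approximation)} Assume (C1) and (C2), and let $n$ be so large that $\eta\le\gamma$. Then for every $m$,
\[
E\big(\|\Ht^{(m)}-\theta-u_m\|\,\one_G\big)\le \eta U/\gamma .
\]
\end{prop}

\noindent
The proof is in Appendix A.2. The relative error $\eta/\gamma$ is $O(n^{-1/2})$, uniformly in $M$ and $\alpha$. The estimator therefore inherits the limit law of $u_m$, which is a sum of independent vectors. Below, $T_N\to_d Z$ conditionally on $\mX$ means that $E\{f(T_N)\mid\mX\}\to Ef(Z)$ in probability for every bounded Lipschitz function $f$.

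\begin{theorem}\label{main}
{\sc (Asymptotic Normality)} Assume (C1) and (C2), and let $v(\alpha)$ be given by \eqref{v}.

(1) For any $m\in\{1,\dots,M\}$, possibly depending on $N$,
\[
\sqrt N\{v(\alpha)\}^{-1/2}(\Ht^{(m)}-\theta)\to_d N(0,\sigma^2I),
\]
both conditionally on $\mX$ and unconditionally.

(2) Uniformly over $M\ge1$ and $0<\alpha\le1/(2\lambda_1)$,
\[
v(\alpha)=\Sigma^{-1}+\frac{\alpha^2(M^2-1)}{12}\Sigma+O(\alpha^3M^2+\alpha^4M^4).
\]
\end{theorem}

\noindent
Appendix A.3 contains the proof. Theorem \ref{main} gives \eqref{target} with $\widehat\mu_m(\alpha)=\theta$ and $v_m(\alpha)=v(\alpha)$, over the whole range $0<\alpha<2/\lambda_1$. The remainder in (2) is $o(\alpha^2)$ as $\alpha\to0$ with $M$ fixed, and more generally whenever $\alpha M^2\to0$. We add four comments.

First, no bias term is needed. On $G$, the solution of \eqref{cycle} is linear in the noise, with coefficients that depend only on $\mX$. Hence $E(\Ht^{(m)}\mid\mX)=\theta$ there. Any other centering allowed by \eqref{target} gives the same limit. Indeed, Appendix A.3 shows that $\|v(\alpha)^{-1}\|=O\{(M\alpha)^{-1}\}$, so a shift of order $\alpha^2n^{-3/2}$ changes the normalized statistic by $O_p(\alpha^{3/2}/n)$.

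Second, Qi et al.\ (2023) describe their limit as conditional on the whole sample. Given the predictors, the responses and the partition, the estimator is a constant, so the phrase cannot be meant literally. It may refer to conditioning on the design, or to the sampling law of the limit computed from a given sample. Part (1) covers both readings.

Third, the constant $(M^2-1)/12$ has a simple origin. Let $\lambda$ be an eigenvalue of $\Sigma$, let $q=1-\alpha\lambda$, and let $K$ be uniform on $\{0,\dots,M-1\}$. By \eqref{cov}, the corresponding eigenvalue of $v(\alpha)$ is $\lambda^{-1}\{1+\var(q^K)/(Eq^K)^2\}$. The loss against OLS thus comes from weighting the mini-batches unequally, according to how recently they were visited. For small $\alpha$ we have $q^K\approx1-\alpha\lambda K$, and $\var(K)=(M^2-1)/12$.

Fourth, when $M$ and $\alpha$ are fixed, even Proposition \ref{p2} can be skipped. The coefficients of $\xi_1,\dots,\xi_M$ in the solution of \eqref{cycle} are continuous in $(H_1,\dots,H_M)$ at $(\Sigma,\dots,\Sigma)$, so they converge in probability to those in \eqref{u}. The unconditional limit then follows from \eqref{cov}, the ordinary central limit theorem and Slutsky's lemma.

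\csubsection{Scheduling, Shuffling and General Losses}

Theorems 3--5 of Qi et al.\ (2023) are deterministic error bounds and play no part in \eqref{target}. For completeness, we note that they also follow from a comparison with an explicit cycle. The cycle needed here is due to Mishchenko et al.\ (2020), and we claim no novelty for this argument.

Fix the data. In epoch $t$, use a learning rate $\alpha_t$ and any partition into $M$ equal mini-batches, with twice continuously differentiable losses $\mL^{(t,1)},\dots,\mL^{(t,M)}$. Their average is the whole sample loss, whose minimizer we denote by $\Ht$. Put $g=\sup_{t,m}\|\nabla\mL^{(t,m)}(\Ht)\|$ and $D_t=\|\Ht^{(t,M)}-\Ht\|$.

\begin{prop}\label{p3}
{\sc (Numerical Error)} Suppose that all mini-batch Hessians have their eigenvalues in $[\mu,L]$ everywhere, with $\mu>0$, and that $0<\alpha_t\le1/L$. Let $A=MgL/(2\mu)$ and $s_{k,t}=\sum_{j=k+1}^t\alpha_j$. Then:

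(1) $D_t\le D_0\exp(-M\mu s_{0,t})+M\mu A\sum_{k=1}^t\alpha_k^2\exp(-M\mu s_{k,t})$;

(2) $D_t\le(1-\alpha\mu)^{tM}D_0+\alpha A$ if $\alpha_t=\alpha$ for all $t$;

(3) $D_t\to0$ if $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.
\end{prop}

\noindent
The proof is in Appendix A.4. Because $e^{-x}\le1/x$, parts (1) and (3) give their Theorems 3 and 5 for $\alpha_t\le 1/L$. The term $k=t$, which has a zero denominator in their bound, is finite here. Part (2) gives their Theorem 4.

\csection{CONCLUDING REMARKS}

Up to a relative error of order $n^{-1/2}$, the estimation error of FMGD is a geometrically weighted sum of independent mini-batch scores. Its normality, its covariance and the constant $(M^2-1)/12$ all follow from this fact.

The requirement $n\to\infty$ cannot be removed from Theorem \ref{main}. Take $p=1$ and $\alpha=1$, and let $X_i$ and $\varepsilon_i$ be independent random signs. Then $H_m=1$ and $v(\alpha)=M$, so the normalized statistic is $\sqrt n\,\xi_m$, a standardized sum of only $n$ signs. It is natural to ask whether a comparably short argument handles bounded $n$ when $\alpha\to0$, a diverging dimension $p$, or the momentum method. We do not address these cases.

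\begin{center}{\bf\large APPENDIX}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\asection{A.1. Proof of Proposition \ref{p1}}

Since $E(M^{-1}\sum_m\delta_m)^2\le\eta^2$, Markov's inequality gives $P(G^c)\le\eta^2/\gamma^2$. On $G$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
a_1\cdots a_M\le\Big(M^{-1}\sum_ma_m\Big)^M\le\rho^M .
\end{equation}
By \eqref{lip}, any $M$ consecutive steps therefore compose to a contraction with factor $\rho^M<1$. Stable solutions correspond to fixed points of $F_M\circ\dots\circ F_1$, so there is exactly one. The $M$ steps following step $m$ fix $\Ht^{(m)}$ and send $\Ht^{(t,m)}$ to $\Ht^{(t+1,m)}$, which gives the stated bound. \qed

\asection{A.2. Proof of Proposition \ref{p2}}

After a cyclic relabeling we may take $m=M$. On $G$, let $d_k=e_k-u_k$. Subtracting the recursion for $u_k$ from \eqref{cycle} gives
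\[
d_k=(I-\alpha H_k)d_{k-1}-\alpha(H_k-\Sigma)u_{k-1},
\]
so $\|d_k\|\le a_k\|d_{k-1}\|+\alpha\delta_k\|u_{k-1}\|$. Apply this for $k=1,\dots,M$, and use $d_0=d_M$ and \eqref{amgm}. We obtain
\begin{equation}\label{round}
(1-\rho^M)\|d_M\|\one_G\le\alpha\sum_{k=1}^M(a_M\cdots a_{k+1}\delta_k)\,\|u_{k-1}\| .
\end{equation}
The factors inside each bracket come from different mini-batches and are therefore independent. Minkowski's inequality gives $(Ea_j^2)^{1/2}\le1-2\alpha\gamma+\alpha\eta\le\rho$, so the $k$-th bracket has root mean square at most $\rho^{M-k}\eta$. The bracket need not be independent of $u_{k-1}$, but the Cauchy--Schwarz inequality bounds the expectation of the right side of \eqref{round} by
\[
\alpha\eta U\sum_{k=1}^M\rho^{M-k}=(1-\rho^M)\,\eta U/\gamma .
\]
Dividing by $1-\rho^M$ finishes the proof. \qed

\asection{A.3. Proof of Theorem \ref{main}}

Write $v=v(\alpha)$ and $T=\sqrt Nv^{-1/2}u_m$. For an eigenvalue $\lambda$ of $\Sigma$ and $q=1-\alpha\lambda$, the corresponding eigenvalue of $v$ is
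\begin{equation}\label{eig}
\frac{M\alpha}{1+q}\cdot\frac{1+q^M}{1-q^M}.
\end{equation}

{\sc Step 1. (Reduction to $T$)} Both $1+q$ and $1+q^M$ lie in $[c,2]$, where $c=\min\{1,2-\bar\alpha\lambda_1\}>0$. Since $|q|\le\rho$, we also have
\[
1-\rho^M\le1-q^M=\alpha\lambda\sum_{k=0}^{M-1}q^k\le(\lambda_1/\gamma)(1-\rho^M).
\]
Hence the eigenvalues \eqref{eig} are at least $cM\alpha/4$, and the ratio of any two is at most the constant $\kappa=4\lambda_1/(c^2\gamma)$. Proposition \ref{p2} now gives
\[
E\big\{\|\sqrt Nv^{-1/2}(\Ht^{(m)}-\theta)-T\|\,\one_G\big\}\le\frac{\eta\sigma}{\gamma}\big(\|v^{-1}\|\tr v\big)^{1/2}\le\frac{\eta\sigma}{\gamma}\sqrt{p\kappa}\to0 .
\]
As $P(G)\to1$, the values of a bounded Lipschitz function at the two statistics differ by a quantity tending to zero in mean. It is thus enough to prove part (1) for $T$.

{\sc Step 2. (Normality of $T$)} We use the Lindeberg--Feller theorem (van der Vaart, 1998, Proposition 2.27). It states that row sums of independent centered random vectors $Z_i$ converge in distribution to $N(0,V)$ if $\sum_i\cov(Z_i)\to V$ and $\sum_iE\{\|Z_i\|^2\one(\|Z_i\|>\tau)\}\to0$ for every $\tau>0$.

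By \eqref{u}, we have $T=\sum_iZ_i$, where $Z_i=n^{-1/2}B_kX_i\varepsilon_i$ for $i\in\mS_k$ and the matrices $B_k$ are nonrandom. By \eqref{cov}, $\sum_kB_k\Sigma B_k^\top=I$. Taking traces gives $\sum_k\|B_k\|^2\le b^2$, where $b=(p/\lambda_p)^{1/2}$. Given $\mX$, the $Z_i$ are independent and centered, with total covariance $\sigma^2\sum_kB_kH_kB_k^\top$. Moreover,
\begin{gather*}
E\Big\|\sum_kB_kH_kB_k^\top-I\Big\|\le\sum_k\|B_k\|^2E\delta_k\le b^2\eta\to0,\\
\sum_iE\big\{\|Z_i\|^2\one(\|Z_i\|>\tau)\big\}\le b^2E\big\{\|X_1\varepsilon_1\|^2\one(\|X_1\varepsilon_1\|>\tau\sqrt n/b)\big\}\to0,
\end{gather*}
the latter because $E\|X_1\varepsilon_1\|^2=\sigma^2\tr\Sigma<\infty$. So both Lindeberg--Feller conditions hold in probability for the conditional law given $\mX$. Every subsequence has a further subsequence along which they hold almost surely, for all rational $\tau>0$ at once. Along it, the conditional law of $T$ tends to $N(0,\sigma^2I)$ almost surely. This proves the conditional statement, and taking expectations gives the unconditional one.

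{\sc Step 3. (Expansion of $v$)} For $\alpha\le1/(2\lambda_1)$, write $q=e^{-2y}$. Then $0<y\le(\log2)/2$ and $y^2=\alpha^2\lambda^2/4+O(\alpha^3)$. Uniformly over $z>0$, we have $z^{-1}\tanh z=1-z^2/3+O(z^4)$ and $z\coth z=1+z^2/3+O(z^4)$. Since $\alpha=(1-q)/\lambda$, the eigenvalue \eqref{eig} equals
\begin{align*}
\frac1\lambda\cdot\frac{\tanh y}{y}\cdot My\coth(My)
&=\frac1\lambda\Big\{1+\frac{(M^2-1)y^2}{3}+O(M^4y^4)\Big\}\\
&=\frac1\lambda+\frac{\alpha^2(M^2-1)}{12}\lambda+O(\alpha^3M^2+\alpha^4M^4).
\end{align*}
The matrices $v$ and $\Sigma$ share an orthonormal eigenbasis, so part (2) follows. \qed

\asection{A.4. Proof of Proposition \ref{p3}}

Fix an epoch $t$. Let $g_m=\nabla\mL^{(t,m)}(\Ht)$, so that $\sum_mg_m=0$. Following Mishchenko et al.\ (2020), put $z_m=\Ht-\alpha_t\sum_{j\le m}g_j$. Then $z_0=z_M=\Ht$ and $\|z_m-\Ht\|\le\alpha_tg\min(m,M-m)\le\alpha_tMg/2$.

The map $x\mapsto x-\alpha_t\nabla\mL^{(t,m)}(x)$ has Jacobian of norm at most $1-\alpha_t\mu$. It sends $z_{m-1}$ to $z_m-\alpha_t\{\nabla\mL^{(t,m)}(z_{m-1})-g_m\}$, which lies within $\alpha_t^2LMg/2=\alpha_t^2\mu A$ of $z_m$. Hence
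\[
\|\Ht^{(t,m)}-z_m\|\le(1-\alpha_t\mu)\|\Ht^{(t,m-1)}-z_{m-1}\|+\alpha_t^2\mu A .
\]
With $\pi_t=(1-\alpha_t\mu)^M$, one full epoch gives
\[
D_t\le\pi_tD_{t-1}+(1-\pi_t)\alpha_tA .
\]
Iterating this proves (2). It also proves (1), because $\pi_t\le e^{-M\mu\alpha_t}$ and $1-\pi_t\le M\mu\alpha_t$. For (3), fix $\epsilon>0$. For all large $t$ we have $\alpha_tA\le\epsilon$, and so $D_t-\epsilon\le\pi_t(D_{t-1}-\epsilon)$. Since $\sum_t\alpha_t=\infty$, every tail product of the $\pi_t$ is zero. Therefore $\limsup_tD_t\le\epsilon$. \qed

\begin{center}{\bf\large REFERENCES}\end{center}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Aguech, R., Moulines, E., and Priouret, P. (2000), ``On a perturbation approach for the analysis of stochastic tracking algorithms,'' {\it SIAM Journal on Control and Optimization}, 39, 872--899.
\item Durmus, A., Moulines, E., Naumov, A., and Samsonov, S. (2022), ``Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation,'' arXiv:2207.04475.
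\item Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021), ``An asymptotic analysis of minibatch-based momentum methods for linear regression models,'' arXiv:2111.01507.
\item Kohonen, T. (1974), ``An adaptive associative memory principle,'' {\it IEEE Transactions on Computers}, C-23, 444--445.
\item Li, X. and Wu, W. B. (2026), ``Gaussian limits for SGD without stationary moments,'' arXiv:2610.05599.
\item Lok, J., Sonthalia, R., and Rebrova, E. (2024), ``Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression,'' arXiv:2406.03696.
\item Luo, Z.-Q. (1991), ``On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks,'' {\it Neural Computation}, 3, 226--245.
\item Mishchenko, K., Khaled, A., and Richt\'arik, P. (2020), ``Random reshuffling: simple analysis with vast improvements,'' {\it Advances in Neural Information Processing Systems}, 33; arXiv:2006.05988.
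\item Qi, H., Wang, F., and Wang, H. (2023), ``Statistical analysis of fixed mini-batch gradient descent estimator,'' {\it Journal of Computational and Graphical Statistics}, 32, 1348--1360; arXiv:2304.06564.
\item van der Vaart, A. W. (1998), {\it Asymptotic Statistics}, Cambridge University Press.
\end{list}

\end{document}
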